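# The Weisfeiler–Leman Dimension of Conjunctive Queries with Universal and Henkin Quantifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weisfeiler–Leman (WL) dimension of a query is the least $k$ such that its number of answers is the same in any two finite structures that are indistinguishable in counting logic with $k+1$ variables. Göbel, Goldberg and Roth determined this dimension for connected conjunctive queries on graphs. In those queries every bound variable is existential.

We determine it for every equality-free conjunction of relational atoms under any pattern of existential and universal quantifiers. Self-joins, arbitrary alternation and partially ordered (Henkin) quantifiers are all allowed. The dimension equals a computable width measure that generalises semantic extension width and may be infinite.

The classification has a gap. A query of finite dimension is first-order definable. A query of infinite dimension is NP-complete to evaluate. For sentences we also obtain the exact number of variables needed to express the query, and we show that negation, counting and infinitary connectives never save a variable.

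The main step is the removal of self-joins. We construct a finite model in which the universal player can force any strategy for a minimal query to trace out an automorphism of that query.

## 1 Introduction

The $k$-dimensional WL algorithm distinguishes exactly the graphs that are distinguished in counting logic with $k+1$ variables [6]. It also describes the power of higher-order graph neural networks [22]. The WL-dimension of a query therefore measures a resource that all of these models need in order to count its answers.

Göbel, Goldberg and Roth [17] proved that, for a connected conjunctive query on graphs with at least one free variable, this dimension is its *semantic extension width*. They also reached some formulas with universal quantifiers, such as the one defining dominating sets, by writing their answer counts as linear combinations of conjunctive queries.

That approach relies on the fact that a conjunctive query is itself a finite structure, which can be minimised and then twisted. Once quantifiers alternate, the natural canonical model is infinite, since each witness is a new value for the universal variables. With partially ordered quantifiers the query need not even be first-order [4]. We give an exact classification that covers both situations.

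### 1.1 Henkin Queries and Semantic Extension Width

A *Henkin query* $\varphi$, or simply a *query*, consists of:

- disjoint finite sets $X$, $U$ and $Y$ of free, universal and existential variables;
- a dependency set $D(y)\subseteq U$ for each $y\in Y$;
- a finite set of relational atoms over $V=X\cup U\cup Y$, without equality or constants.

An assignment of $X$ in a structure $\mathbf A$ is an *answer* if there are Skolem functions $F_y\colon A^{D(y)}\to A$ that make all atoms true for every assignment of $U$. The set of answers is $\mathrm{Ans}(\varphi,\mathbf A)$. Two queries are *equivalent* if they have the same answers in every finite structure.

Conjunctive queries are the case $U=\emptyset$. A *quantified conjunctive query* is a first-order formula built from atoms with $\wedge$, $\exists$ and $\forall$. It is a Henkin query in which $D(y)$ consists of the universal variables whose quantifiers enclose that of $y$.

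The *incidence graph* of $\varphi$ joins each $y\in Y$ to the atoms containing it. The *scope* $S_u$ of $u\in U$ consists of the variables $y$ with $u\in D(y)$, together with the atoms that contain $u$ or such a $y$. We call $\varphi$

- *normal* if every bound variable occurs in an atom and every scope is connected in the incidence graph;
- *minimal* if it is normal and deleting any atom gives an inequivalent query;
- *nested* if it is normal and any two scopes are disjoint or comparable under inclusion.

A nested query can be written as a first-order formula with a tree of quantifier blocks. Each block has a *local graph*, and so do the free variables (Section 2.3). The *extension width* $\mathsf{ew}(\varphi)$ is the largest treewidth of a local graph. For normal queries that are not nested we put $\mathsf{ew}(\varphi)=\infty$. The *semantic extension width* $\mathsf{sew}(\varphi)$ is the least extension width of a normal query equivalent to $\varphi$.

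For example, consider the atoms $R(u,y)$, $S(u',y')$ and $E(y,y')$, with $D(y)=\{u\}$. If $D(y')=\{u,u'\}$, the semantic extension width is $2$. If $D(y')=\{u'\}$, it is infinite. Adding the atom $E(u,u')$ to the second query makes $E(y,y')$ redundant, and the width drops to $1$.

### 1.2 Our Contributions

**Theorem 1.** *The WL-dimension of every Henkin query $\varphi$ equals $\mathsf{sew}(\varphi)$. It is the extension width of any minimal query equivalent to $\varphi$.*

The width is computable, and its finiteness decides both definability and data complexity.

**Theorem 2.** *Let $\varphi$ be a Henkin query.*

1. *If $\mathsf{sew}(\varphi)=k<\infty$, then $\varphi$ is equivalent to a quantified conjunctive query. Its answers in an $n$-element structure can be counted with $O(n^{k+1})$ arithmetic operations and look-ups.*
2. *If $\mathsf{sew}(\varphi)=\infty$, then $\varphi$ is not definable in infinitary counting logic with finitely many variables. Deciding whether a given tuple is an answer in a given structure is NP-complete.*

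*Moreover, $\mathsf{sew}$ is computable, and deciding whether $\mathsf{sew}(\varphi)\le k$, given $\varphi$ and $k$, is NP-complete.*

Both theorems also hold when all structures are required to be simple graphs, provided that the query has an answer in some simple graph. Theorem 1 thus contains the main theorem of [17].

**Corollary 3.** *Let $\varphi$ be a Henkin query without free variables and let $k\geq1$. Over finite structures, the following are equivalent:*

1. *$\mathsf{sew}(\varphi)<k$;*
2. *$\varphi$ is equivalent to a quantified conjunctive query with $k$ variables;*
3. *$\varphi$ is equivalent to a sentence of infinitary counting logic with $k$ variables.*

*In particular, the least number of variables needed to express $\varphi$ in first-order logic is computable.*

Call two queries *counting equivalent* if they have equally many answers in every finite structure.

**Corollary 4.** *Let $\varphi_1,\dots,\varphi_m$ be Henkin queries, no two of them counting equivalent, and let $c_1,\dots,c_m$ be nonzero rationals. The WL-dimension of $\sum_i c_i|\mathrm{Ans}(\varphi_i,\cdot)|$ is $\max_i\mathsf{sew}(\varphi_i)$. The WL-dimension of a Boolean combination of Henkin queries is computable.*

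**Corollary 5.** *Assume $\mathrm{FPT}\ne \mathrm W[1]$, and let $\Phi$ be a recursively enumerable class of Henkin queries of bounded arity. Counting answers to queries from $\Phi$, parameterised by the query, is fixed-parameter tractable if and only if $\Phi$ has bounded WL-dimension.*

### 1.3 Discussion and Related Work

**Width.** The syntactic part of our measure follows the width measures of Chen and Dalmau [8] and Adler and Weyer [1], and in particular Chen's layered formulas and thickness [7]. Chen and Marx [10] classified model checking for block-sorted quantified conjunctive queries, where variables of the same sort lie in the same quantifier block.

The closest work on exact width is by Chen, Mogavero and Thompson [12], who treat width minimisation for *self-join-free* quantified conjunctive queries. We claim no priority for that case of the first-order statement in Corollary 3. Our results allow self-joins and Henkin quantifiers, and they apply to counting logic and to answer counts. If disjunction is allowed as well, width minimisation becomes undecidable [5].

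**Henkin quantifiers.** Blass and Gurevich [4] showed that these quantifiers can express NP-complete problems, and Sevenster [24] proved a dichotomy for quantifier *prefixes*. Theorem 2 classifies each individual conjunctive formula.

**Techniques.** We use the construction of Cai, Fürer and Immerman [6] with the robber strategy of Dawar and Richerby [15]. Cloning followed by interpolation is taken from [17] and the earlier work on counting answers [11, 16]. Skolem term models for quantified conjunctive queries appear in [9], where entailment is shown to be decidable. Truncating coloured terms is a familiar way to obtain finite models, see [3, 18]. The new ingredients are the rigidity of minimal queries (Lemma 15), the two constructions that use it (Sections 4.5 and 4.6), and the exact bound for answer counts in Section 4.2.

We measure dimension by the number of variables. The relational WL algorithm of [2], which is based on hypertree width, is a different hierarchy that we do not address. Queries with equality atoms are also outside our results.

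### 1.4 Organisation of the Paper

Section 2 contains the definitions. Sections 3 and 4 prove the upper and the lower bound. Section 5 derives the results stated above.

## 2 Preliminaries

### 2.1 WL-Equivalence and WL-Dimension

Signatures are finite and relational, with positive arities. Structures are finite and nonempty. Some auxiliary structures are many-sorted, and then every sort is nonempty.

In each round of the *bijective pebble game* on $\mathbf A$ and $\mathbf A'$, Spoiler picks up a pair of pebbles. Duplicator names a sort-preserving bijection $\pi\colon A\to A'$, and Spoiler places the pair on some $(v,\pi(v))$. Duplicator loses if there is no such bijection, or if the pebbled pairs do not form a partial isomorphism.

We write $\mathbf A\cong_k\mathbf A'$ if Duplicator can play forever with $k+1$ pairs of pebbles. This is equivalence in infinitary counting logic with $k+1$ variables [20]. For graphs and $k\ge1$ it is $k$-WL-equivalence [6].

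The *WL-dimension* of a function on structures is the least $k\geq0$ for which it is invariant under $\cong_k$, or $\infty$ if there is none. The WL-dimension of $\varphi$ is that of $|\mathrm{Ans}(\varphi,\cdot)|$. Unlike [17], we allow the value $0$.

### 2.2 Normal and Minimal Queries

Put $D(x)=\emptyset$ for $x\in X$. For $y\in X\cup Y$, introduce a function symbol $f_y$ whose argument positions are indexed by $D(y)$. Define
$$\mathrm{sk}(y)=f_y(D(y))\quad(y\in X\cup Y),\qquad \mathrm{sk}(u)=u\quad(u\in U),$$
and extend $\mathrm{sk}$ to atoms. The variables of $\mathrm{sk}(a)$ form the set $U_a=\{u: a\in S_u\}$.

An *automorphism* of $\varphi$ is a permutation $\beta$ of $V$ that preserves $X$, $U$, $Y$ and the set of atoms, and satisfies $D(\beta y)=\beta D(y)$.

**Lemma 6.** *Every query can be transformed in polynomial time into an equivalent normal query. If no atom of the original query is redundant, the result is minimal.*

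*Proof.* Delete the existential variables that occur in no atom. Replace each $u\in U$ by a separate variable for each connected component of $S_u$. This only renames the variables within each $\mathrm{sk}(a)$, and these are universally quantified atom by atom.

Then delete each universal variable that occurs in no atom, removing it from the dependency sets. This preserves the answers, because a fixed element can be substituted for it in the Skolem functions.

All steps also preserve the answers of every query formed by a subset of the atoms. Hence no atom becomes redundant. ∎

It follows that every query is equivalent to a minimal one.

### 2.3 Layered Formulas and Extension Width

An *$\exists$-layer* is a formula $\exists W(\theta_1\wedge\dots\wedge\theta_r)$, with $W\ne\emptyset$ and $r\geq1$, that satisfies two conditions. Each *child* $\theta_i$ is an atom or a $\forall$-layer. The bipartite graph joining each $w\in W$ to the children in which it is free is connected. A *$\forall$-layer* $\forall W(\theta_1\vee\dots\vee\theta_r)$ is defined dually. A *layered formula* is a conjunction of atoms and layers, with a specified set $X$ containing its free variables, in which all variables are named apart.

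The *local graph* of a layer $\theta$ has vertex set $W\cup Z$, where $Z=\mathrm{free}(\theta)$. It has a clique on $Z$ and a clique on each $\mathrm{free}(\theta_i)$. Note that $W$ induces a connected subgraph and that every $z\in Z$ has a neighbour in $W$. The *top local graph* has vertex set $X$ and a clique on the free variables of each top-level conjunct. The extension width is the largest treewidth of these graphs, where the empty graph has treewidth $0$.

Let $\varphi$ be a nested query. Its distinct scopes, ordered by inclusion and placed below an additional root, form a tree. For a node $t$, let $U_t$ be the set of universal variables with scope $t$. Assign each existential variable and each atom to the smallest scope containing it, or to the root if there is none. This defines sets $Y_t$ and $A_t$.

Let $U_{\le t}$ be the set of universal variables on the path from the root to $t$. Let $V_{\le t}$ consist of $X$ and all variables on that path. Define
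$$\varphi_t=\exists Y_t\Big(\bigwedge_{a\in A_t}a\ \wedge\bigwedge_{t'\text{ child of }t}\forall U_{t'}\,\varphi_{t'}\Big).$$
Automorphisms of $\varphi$ permute the scopes, so they act on this tree.

**Lemma 7.** *The formula $\varphi_{\mathrm{root}}$ is equivalent to $\varphi$. It becomes layered when the block $\exists Y_{\mathrm{root}}$ is split into its connected parts.*

*Proof.* We have $D(y)=U_{\le t}$ for $y\in Y_t$, and $U_a=U_{\le t}$ for $a\in A_t$. A scope containing $y$ contains every atom incident with $y$. Hence the variables of each $a\in A_t$ lie in $V_{\le t}$, and Skolemising $\varphi_{\mathrm{root}}$ gives back $\varphi$.

Let $t$ be a scope. Partition it into its child scopes and the individual members of $Y_t\cup A_t$. Every incidence edge between two different parts has an end in $Y_t$. Since $t$ is connected, either $Y_t=\emptyset$ and $t$ is a single atom, or $\varphi_t$ satisfies the connectivity condition of an $\exists$-layer. Every $u\in U_t$ occurs in an atom of $t$, so $\forall U_t\,\varphi_t$ is a $\forall$-layer with one child. ∎

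We define $\mathsf{ew}(\varphi)$ as the extension width of this layered formula. For a conjunctive query on graphs, the graph $\Gamma(H,X)$ of [17] is obtained by gluing the local graphs along cliques, so the two definitions agree.

## 3 Upper Bound on the WL-Dimension

**Proposition 8.** *Let $\varphi$ be nested with $\mathsf{ew}(\varphi)=k$. Then its WL-dimension is at most $k$, and its answers can be counted with $O(n^{k+1})$ operations. If $X=\emptyset$, it is equivalent to a quantified conjunctive query with $k+1$ variables.*

*Proof.* A graph of treewidth at most $k$ with a clique $Z$ has an elimination ordering that ends with $Z$ and in which each vertex has at most $k$ neighbours when it is eliminated. Process the layers from the inside out, eliminating their bound variables in such an order. Then eliminate $X$ along an ordering of the top local graph.

This computes $|\mathrm{Ans}(\varphi,\mathbf A)|$ by a fixed sequence of tables, each with at most $k+1$ arguments. Every table is an atom, a product of earlier tables, or the maximum, minimum or sum of an earlier table over one argument. The running time follows. If $X=\emptyset$, no sums are needed, and the tables are the subformulas of a quantified conjunctive query of width at most $k+1$.

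By induction, each table has equal values at the two sides of any position that is winning for Duplicator with $k+1$ pebbles. For a maximum, minimum or sum, her bijection matches up equal terms. ∎

## 4 Lower Bound on the WL-Dimension

Call a layered formula *plain* if each variable has its own sort, and each atom has its own relation symbol and pairwise distinct arguments. We first prove the lower bound for plain formulas. We then transfer it to minimal nested queries, and finally treat minimal queries that are not nested.

### 4.1 CFI Structures

Let $G$ be a connected loopless multigraph with edge set $E\neq\emptyset$, and let $E(v)$ be the set of edges at $v$. A *cell* is a tagged copy of one of the following:

- a singleton, called a *trivial cell*;
- $\mathbb F_2^{\{e\}}$, called an *edge cell* for $e$;
- $\mathbb F_2^{E(v)}$, called a *vertex cell* at $v$.

The group $\mathbb F_2^E$ acts on every cell by translation in the coordinates of that cell. A *$G$-structure* $\mathbf B$ is a structure whose sorts are disjoint unions of cells and whose relations are invariant under this action.

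For $q\colon V(G)\to\mathbb F_2$, the induced substructure $\mathbf B^q$ keeps, in each vertex cell at $v$, only the vectors with coordinate sum $q(v)$. Fix a vertex $w_0$. Write $\mathbf B^0$ for the case $q=0$, and $\mathbf B^1$ for the case where $q$ is the indicator $1_{w_0}$.

**Lemma 9.** *If $G$ has treewidth $k\geq 1$, then $\mathbf B^0\cong_{k-1}\mathbf B^1$.*

*Proof.* By [25], one can choose a component $\eta(S)$ of $G-S$ for every vertex set $S$ of size at most $k$, such that $\eta(S')\subseteq\eta(S)$ whenever $S\subseteq S'$. Give each cell a location: its vertex, an endpoint of its edge, or an arbitrary vertex if it is trivial. For $g\in\mathbb F_2^E$, put $\partial g(v)=\sum_{e\in E(v)}g(e)$.

Let $S$ be the set of locations of the pebbled elements. Duplicator maintains $g\in\mathbb F_2^E$ and $w\in\eta(S)$ such that $\partial g=1_{w_0}+1_w$ and translation by $g$ maps each pebbled element to its partner. Such a position is a partial isomorphism, since the relations are invariant. Initially $g=0$ and $w=w_0$.

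After Spoiler picks up a pair, we have $|S|\le k-1$ and still $w\in\eta(S)$. For each vertex $v$, choose a path inside $\eta(S)$ from $w$ to some $w_v\in\eta(S\cup\{v\})$. Let $g_v$ be $g$ plus the indicator of this path. Duplicator translates the cells located at $v$ by $g_v$. As $w_v\ne v$, we have $\partial g_v(v)=1_{w_0}(v)$, so this is a bijection from $\mathbf B^0$ to $\mathbf B^1$.

The path uses no edge incident with $S$. If Spoiler chooses an element located at $v$, the invariant therefore holds with $g_v$ and $w_v$. ∎

### 4.2 Formulas without Self-Joins

Suppose that two distinct variables $v,w$ range over unions of cells. A constraint on $v,w$ is *simple* if, on each pair of cells, it is true, false, or an equation $v(e)+w(e)=\varepsilon$ for a common coordinate $e$. Simple constraints are invariant and closed under negation. We say that $v$ and $w$ *agree on $e$* if $v(e)=w(e)$.

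Let $\theta$ be a plain atom or layer whose free variables have been given domains. We say that $\theta$ *can define* a relation if it defines that relation for some choice of invariant relations and of domains for its bound variables. These new domains must contain no vertex cells. The definition then remains valid in every $\mathbf B^q$.

**Lemma 10.** *An atom or $\forall$-layer can define every conjunction of simple constraints on its free variables. An atom or $\exists$-layer can define every disjunction of them.*

*Proof.* We use induction on depth. Atoms can define every invariant relation. Complementing all relations turns the negation of a $\forall$-layer into an $\exists$-layer. It therefore suffices to consider $\theta=\exists W(\theta_1\wedge\dots\wedge\theta_r)$.

Write the disjunction as a disjunction of *cases*. A case says that $v\in P$ and $w\in Q$, for a cell $P$ and a union of cells $Q$, and it may also require one equation $v(e)+w(e)=\varepsilon$. If there are no cases, make all relations empty.

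Otherwise create one cell per case: an edge cell for $e$ if the case has an equation, and a trivial cell if not. Let $M$ be the union of these cells. For $m\in M$ in the cell of the case above, say that a free variable $z$ is *compatible* with $m$ if the following hold:

- if $z$ is $v$, then $v\in P$ and $m(e)=v(e)$;
- if $z$ is $w$, then $w\in Q$ and $m(e)+w(e)=\varepsilon$.

The equations are omitted if the case has none. Compatibility is a simple constraint, and so is equality on $M$.

Give every variable of $W$ the domain $M$. By induction, each $\theta_i$ can define the condition that its free variables from $W$ are equal and that its other free variables are compatible with them. By connectivity, $\theta$ then says that some $m\in M$ is compatible with all free variables of $\theta$. This holds exactly when one of the cases does. ∎

To *isolate* a layer $\theta$ in a plain formula, consider the siblings of $\theta$ and of its ancestors. Make all relations in a sibling full if it is a conjunct, and empty if it is a disjunct. Give singleton domains to all variables not occurring in $\theta$. The formula then reduces to $\theta$, preceded by the quantifiers that bind its free variables.

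**Proposition 11.** *The WL-dimension of the answer count of a plain layered formula is at least its extension width.*

*Proof.* Let some local graph have treewidth $k\ge1$. By Lemma 9, it suffices to find $G$ of treewidth $k$ and a $G$-structure $\mathbf B$ such that $\mathbf B^0$ and $\mathbf B^1$ have different numbers of answers.

**Case 1: the top local graph.** Let the top-level conjuncts be $\theta_1,\dots,\theta_r$. Form a multigraph on $X$ in which each $\theta_i$ contributes its own edge for each pair of its free variables. Let $G$ be a component of treewidth $k$, and let $J$ be the set of indices that contribute an edge to $G$. Each vertex of $G$ ranges over one vertex cell at that vertex. The remaining variables of $X$ get singleton domains, and the conjuncts outside $J$ are made true.

For $i\in J$, let $\alpha_i$ be the indicator that the ends of every edge contributed by $\theta_i$ agree on that edge. By Lemma 10, $\theta_i$ can define $\alpha_i$ or $1-\alpha_i$. Let $N_q(I)$ be the number of assignments in $\mathbf B^q$ with $\alpha_i=1$ for all $i\in I$. The number of answers is a linear combination of the $N_q(I)$, for $I\subseteq J$, with coefficients independent of $q$. The coefficient of $N_q(J)$ is $\pm1$.

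If $I\ne J$, some edge is unconstrained. Flipping its bit at one end changes the parity of one vertex. Flipping any edge at both ends changes the parities of both ends. Since $G$ is connected, these changes generate $\mathbb F_2^{V(G)}$, so $N_q(I)$ does not depend on $q$.

If all edges are agreed, the vertex parities sum to zero. Thus $N_q(J)=0$ in $\mathbf B^1$, while the zero assignment shows that $N_q(J)>0$ in $\mathbf B^0$. The two answer counts differ.

**Case 2: the local graph $G$ of a layer $\theta$.** Isolate $\theta$. The number of assignments to $X$ is the same in $\mathbf B^0$ and $\mathbf B^1$. We may therefore negate the formula and complement the relations if necessary, and assume that $\theta$ is an $\exists$-layer with block $W$.

List $Z=\mathrm{free}(\theta)$ as $z_1,\dots,z_m$ in order of quantification, with the variables of $X$ first. Call $z_j$ *hostile* if it is universal or belongs to $X$, and *friendly* otherwise. If $Z\ne\emptyset$, then $z_m$ is hostile, because $\theta$ is a top-level conjunct or contains a variable of its parent's block. An edge $z_iz_j$ with $i<j$ is hostile or friendly according to $z_j$.

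The domains are as follows.

- For $i<m$, the variable $z_i$ ranges over one vertex cell at $z_i$.
- The variable $z_m$ ranges over a *main* vertex cell at $z_m$ and one further copy of it for each friendly edge.
- Each $w\in W$ ranges over a vertex cell at $w$ and one edge cell for each edge inside $Z$.

We put a simple constraint on each edge with an end in $W$.

- On an edge $ww'$ inside $W$: either both ends lie in vertex cells and agree on $ww'$, or they are the same element of an edge cell.
- On an edge $wz$, when $w$ lies in its vertex cell: the ends agree on $wz$, and if $z$ is $z_m$ then it lies in the main cell.
- On an edge $wz$, when $w$ lies in the cell for $e=z_iz_j$ with $i<j$: if $z$ is $z_i$, then $w$ and $z$ agree on $e$. If $z$ is $z_j$, they agree on $e$ when $e$ is friendly and disagree when $e$ is hostile. If $e$ is friendly and $z$ is $z_m$, then $z$ lies in the copy for $e$.

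Each of these edges lies within the free variables of a child of $\theta$. By Lemma 10, the children can impose all the constraints. Since $W$ is connected and every $z$ has a neighbour in $W$, the layer $\theta$ is then true exactly when one of the following holds:

- (a) the ends of some hostile edge disagree;
- (b) $z_m$ lies in the copy for a friendly edge whose ends agree;
- (c) $z_m$, if it exists, lies in the main cell, and $W$ has values in its vertex cells such that all edges meeting $W$ are agreed.

Suppose that all edges inside $Z$ are agreed. The values required in (c) are fixed on the edges between $Z$ and $W$, and what remains is a parity system on the connected graph $G[W]$. It is solvable if and only if the sum of its right-hand sides is zero. That sum is $\sum_v q(v)$.

Also, each $z_j$ can always be chosen to agree with all earlier variables of $Z$, since an edge to $W$ is available to correct its parity.

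In $\mathbf B^0$, let every friendly variable agree with its predecessors. Then either (a) holds, or all edges inside $Z$ are agreed and (b) or (c) holds. So every assignment to $X$ is an answer.

In $\mathbf B^1$, let every hostile variable agree with its predecessors. Choose $z_m$ in the copy for a friendly edge with disagreeing ends if there is one, and in the main cell otherwise. Then (a), (b) and (c) all fail. So some assignment to $X$ is not an answer. ∎

### 4.3 A Finite Model of Skolem Terms

Fix a query $\varphi$, positive integers $d$ and $p$, and a finite set of constants $C=I\times[p]$. The second component of a constant is its *index*. We define an algebra $T$ for the symbols $f_y$ and the constants, which we regard as nullary symbols.

The elements of $T$ are trees of depth at most $d$. Each node is labelled with a symbol and a natural number, its *colour*. To compute $f(\xi_1,\dots,\xi_r)$, cut each $\xi_i$ at depth $d-1$ and attach the results to a new root. Label this root with $f$ and with the least colour that does not occur below it. Let $T$ be the smallest set closed under these operations.

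The number of nodes of a tree, and hence the number of colours, is bounded in terms of $\varphi$ and $d$. Thus $T$ is finite. For fixed $\varphi$, $d$ and $I$, it can be constructed in time polynomial in $p$.

We make $T$ a relational structure by including the tuple $\mathrm{sk}(a)[\tau]$ for each atom $a$ and each $\tau\colon U_a\to T$. We call $(a,\tau)$ a *source* of this tuple. A tuple may have several sources. The assignment $x\mapsto f_x$ is an answer to $\varphi$ in $T$.

**Lemma 12.** *Consider a system of equations between terms with unknowns. Suppose that it has at most $\ell$ subterms and that $d\geq2\ell$. If $h$ solves it in $T$, then it has a unifier $g$ such that, for each unknown $z$:*

- *if $g(z)$ is not an unknown, it has the same root symbol as $h(z)$;*
- *every constant in $g(z)$ occurs in $h(z)$.*

*Proof.* Extend $h$ to the subterms. Write $s\sim_i s'$ if $h(s)$ and $h(s')$ agree down to depth $i$. The relations $\sim_\ell,\dots,\sim_{2\ell}$ successively refine each other and have at most $\ell$ classes. Hence $\sim_i$ equals $\sim_{i+1}$ for some $i$ with $\ell\le i<2\ell$. Call this relation $\sim$.

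If $f(s_1,\dots,s_r)\sim f'(s'_1,\dots,s'_{r'})$, their values agree down to depth $i+1$. So $f=f'$ and $s_j\sim s'_j$ for all $j$.

Draw an arc from the class of $f(s_1,\dots,s_r)$ to the class of each $s_j$. Suppose there is a walk of length $m\le i$ from the class of $s$ to the class of $s'$. By induction on $m$, the tree $h(s)$ has a node at depth $m$ whose subtree agrees with $h(s')$ down to depth $i-m$. A directed cycle would have length at most $\ell$, and would therefore repeat the root colour of some $h(s)$ below its root. So the digraph is acyclic.

Define $g$ recursively on classes. A class containing $f(s_1,\dots,s_r)$ receives $f(g(s_1),\dots,g(s_r))$, and any other class receives a fresh unknown. This is well defined. It unifies the system because the two sides of each equation are in one class. The claim about root symbols is immediate. The claim about constants follows from the statement about walks. ∎

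Let $\psi$ be a second query, possibly $\varphi$ itself. In the next definitions and lemma, $U$, $Y$ and $D$ refer to $\psi$. An assignment $h$ of the variables of $\psi$ in $T$ is *generic* if:

- the values $h(u)$, for $u\in U$, are pairwise distinct constants;
- $h(u)$ does not occur in $h(y)$ whenever $y\in Y$ and $u\notin D(y)$.

**Lemma 13.** *Choose $i_u\in[p]$, for $u\in U$, independently and uniformly. Suppose that each $h(u)$ is a constant of index $i_u$, and that each $h(y)$ is determined by $(i_u)_{u\in D(y)}$. Then $h$ fails to be generic with probability at most $K/p$, where $K$ depends only on $\varphi$, $\psi$ and $d$.*

*Proof.* Two indices coincide with probability $1/p$. If $u\notin D(y)$, then $h(y)$ is independent of $i_u$ and contains boundedly many constants. Take a union bound. ∎

Let $\beta_0\colon X_\psi\to X_\varphi$. A *matching of $\psi$ into $\varphi$ over $\beta_0$* consists of a map $g$ from the variables of $\psi$ to terms and a map $\lambda$ from the atoms of $\psi$ to those of $\varphi$, such that:

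- (M1) $g(x)=f_{\beta_0(x)}$ for $x\in X_\psi$, and the terms $g(u)$ are pairwise distinct constants $c_u$;
- (M2) $c_u$ occurs in $g(y)$ only if $u\in D(y)$;
- (M3) each $g(a)$ is a substitution instance of $\mathrm{sk}(\lambda(a))$.

From now on, $d$ is large enough for Lemma 12 to apply to the equations expressing (M3), in which each atom $a$ uses a private copy of the variables $U_{\lambda(a)}$. This choice depends only on $\varphi$ and $\psi$. We also assume $p>K$.

**Lemma 14.** *For $I\neq\emptyset$, the following are equivalent, and they can be verified in NP.*

1. *In every structure, composing an answer to $\varphi$ with $\beta_0$ gives an answer to $\psi$.*
2. *The assignment $x\mapsto f_{\beta_0(x)}$ is an answer to $\psi$ in $T$.*
3. *There is a matching of $\psi$ into $\varphi$ over $\beta_0$.*

*Proof.* Statement 1 implies statement 2, since $x\mapsto f_x$ is an answer to $\varphi$ in $T$.

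Assume statement 2 and fix Skolem functions. By Lemma 13, they produce a generic assignment that satisfies all atoms of $\psi$. Choose a source for each of these atoms and apply Lemma 12. The resulting unifier is a matching.

Assume statement 3, and take an answer to $\varphi$ with its Skolem functions. Use these to interpret the symbols $f_y$. Interpret $c_u$ as the value of $u$, and all other constants and unknowns as a fixed element. By (M2), the terms $g(y)$ define Skolem functions for $\psi$. By (M3), these satisfy all its atoms.

For membership in NP, guess $\lambda$ and compute a most general unifier in polynomial time, represented as a directed acyclic graph [23]. If any unifier satisfies (M2), the most general one does. ∎

### 4.4 Rigidity and Cloning

**Lemma 15.** *Let $\varphi$ be minimal and let $\beta_0$ be a permutation of $X$. Let $h\colon V\to T$ be generic, with $h(x)=f_{\beta_0(x)}$ for $x\in X$. Suppose that each $h(a)$ is a tuple of $T$ with a given source $(\lambda(a),\tau_a)$. Then $\beta_0$ extends to an automorphism $\beta$ of $\varphi$ such that:*

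- *$\lambda(a)=\beta(a)$ for each atom $a$;*
- *$h(y)$ has root symbol $f_{\beta y}$ for each $y\in X\cup Y$;*
- *$\tau_a(\beta u)=h(u)$ for each atom $a$ and each $u\in U_a$.*

*Proof.* Lemma 12 gives a matching $(g,\lambda)$ of $\varphi$ into itself, with $c_u=h(u)$.

*The map $\lambda$ is bijective.* Otherwise let $\varphi'$ be obtained by deleting an atom outside its image. The matching then goes into $\varphi'$. By Lemma 14, composition with $\beta_0$ maps $\mathrm{Ans}(\varphi',\mathbf A)$ injectively into $\mathrm{Ans}(\varphi,\mathbf A)$. Since $\mathrm{Ans}(\varphi,\mathbf A)\subseteq\mathrm{Ans}(\varphi',\mathbf A)$ and both sets are finite, they are equal. This contradicts minimality.

*Existential and free variables.* Pairing the argument positions of $a$ with those of $\lambda(a)$ now gives a permutation of all variable occurrences. An occurrence of $u\in U$ has value $c_u$, which is not an instance of a term $f_y(\dots)$. So universal occurrences are sent to universal occurrences. By counting, the other occurrences are sent to occurrences of variables in $X\cup Y$.

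For $y\in X\cup Y$, we can therefore define $\beta y$ by letting $f_{\beta y}$ be the root symbol of $g(y)$. This extends $\beta_0$. It is surjective onto $X\cup Y$, since every variable of $Y$ occurs in an atom. Hence it permutes $X$ and permutes $Y$.

*Universal variables.* For each atom $b$, let $\sigma_b$ be the substitution on $U_b$ with $g(\lambda^{-1}b)=\mathrm{sk}(b)\sigma_b$. If $b$ contains $y'\in Y$, then $\mathrm{sk}(y')\sigma_b=g(\beta^{-1}y')$. So two atoms sharing $y'$ have substitutions that agree on $D(y')$. Since $S_{u'}$ is connected, $\sigma_b(u')$ is the same term for all $b\in S_{u'}$.

The variable $u'$ occurs in an atom. That occurrence is the image of a universal occurrence, so this common term is some $c_u$. Every $u\in U$ arises in this way, because $u$ itself occurs in an atom. Thus $\beta u=u'$ defines a permutation of $U$, and $\lambda(a)=\beta(a)$ for all $a$.

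*Dependencies.* The term $g(y)$ contains $c_u$ whenever $\beta u\in D(\beta y)$. By (M2), $D(\beta y)\subseteq\beta D(y)$. Summing the sizes of these sets over $y$ shows that equality holds. So $\beta$ is an automorphism.

The statements about $h(y)$ and $\tau_a$ follow from the root symbol property in Lemma 12. ∎

A structure $\mathbf G$ is *over $T$* if it comes with a homomorphism to $T$. Our structures will consist of pairs $(\xi,b)$ with $\xi\in T$, and the homomorphism will be the first projection. An answer is *colourful* if it sends exactly one free variable to an element over each $f_x$.

For a vector $\mathbf z=(z_x)_{x\in X}$ of positive integers, obtain $\mathbf G^{\mathbf z}$ by replacing each element over $f_x$ with $z_x$ copies. A tuple is in a relation of $\mathbf G^{\mathbf z}$ if its projection to $\mathbf G$ is in that relation.

**Lemma 16.** *For every query $\psi$, the number $|\mathrm{Ans}(\psi,\mathbf G^{\mathbf z})|$ is a polynomial in $\mathbf z$, and the coefficient of $\prod_xz_x$ is the number of colourful answers in $\mathbf G$. For $\psi=\varphi$, this coefficient is a fixed rational linear combination of the values at $\mathbf z\in[|X|+1]^X$.*

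*Proof.* Skolem functions can be transferred in both directions using the projection and a section of it. So an assignment is an answer in $\mathbf G^{\mathbf z}$ exactly when its projection is an answer in $\mathbf G$. An answer in $\mathbf G$ with $m_x$ variables over $f_x$ has $\prod_xz_x^{m_x}$ preimages. The last claim follows by polynomial interpolation. ∎

### 4.5 Removing Self-Joins from Nested Queries

Let $\varphi$ be minimal and nested, with at least one variable. Let $\varphi^\sharp$ be its plain version: each variable $v$ gets its own sort, and each atom $a$ gets its own symbol $R_a$, applied to the distinct variables of $a$. The two formulas have the same local graphs.

Take $T$ with constants $U\times[p]$, where $p$ depends only on $\varphi$, and put $C_u=\{u\}\times[p]$. The *role* of $\xi\in T$ is $u$ if $\xi\in C_u$, and $y$ if its root symbol is $f_y$.

Lemma 15 determines a play only up to an automorphism. The next definition removes this freedom from the universal variables. Let $\tau\colon U_{\le t}\to T$.

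- It is *aligned* if $\tau(u)\in C_u$ for all $u$.
- Otherwise, let $t_1$ be the first node on the path to $t$ at which alignment fails, and let $t_0$ be its parent. We call $\tau$ *forbidden* if some automorphism $\alpha$ fixes $V_{\le t_0}$ pointwise and satisfies $\tau(u)\in C_{\alpha u}$ for all $u\in U_{t_1}$.
- In the remaining case $\tau$ is *unconstrained*.

Let $\mathbf B$ be a structure for $\varphi^\sharp$, with sorts $B_v$. The structure $\mathbf G(\mathbf B)$ has as its elements the pairs $(\xi,b)$ with $b\in B_v$, where $v$ is the role of $\xi$. Each source $(a,\tau)$ contributes tuples over $\mathrm{sk}(a)[\tau]$ as follows.

- If $\tau$ is aligned, it contributes those whose second components are given by an assignment in $R_a^{\mathbf B}$.
- If $\tau$ is unconstrained, it contributes all of them.
- If $\tau$ is forbidden, it contributes none.

**Lemma 17.** *The number of colourful answers to $\varphi$ in $\mathbf G(\mathbf B)$ is $m\cdot|\mathrm{Ans}(\varphi^\sharp,\mathbf B)|$, where $m\ge1$ is the number of permutations of $X$ that extend to automorphisms.*

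*Proof.* A colourful assignment has the form $x\mapsto(f_{\beta_0x},b(\beta_0x))$ for a unique permutation $\beta_0$ of $X$ and a unique assignment $b$ of $X$ in $\mathbf B$. We show that it is an answer exactly when $\beta_0$ extends to an automorphism and $b$ is an answer to $\varphi^\sharp$.

**Sufficiency.** Automorphisms preserve the set of answers, so we may assume that $\beta_0$ is the identity. Consider a node $t$, a map $\tau\colon U_{\le t}\to T$, and an assignment of $V_{\le t}\setminus Y_t$ in which each $v$ lies over $\mathrm{sk}(v)[\tau]$. We claim that $\varphi_t$ holds in each of two situations:

- (i) $\tau$ is unconstrained;
- (ii) $\tau$ is aligned and the second components satisfy $\varphi^\sharp_t$.

Situation (ii) at the root is what we need. We argue from the deepest nodes upwards.

In situation (i), choose any element over $\mathrm{sk}(y)[\tau]$ for each $y\in Y_t$. The atoms of $A_t$ hold. Every extension of $\tau$ to a child is unconstrained, so induction applies.

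In situation (ii), choose the elements over $\mathrm{sk}(y)[\tau]$ whose second components are witnesses for $\varphi_t^\sharp$. Again the atoms of $A_t$ hold. Take a child $t'$ and values $e_u$ for $u\in U_{t'}$. If the resulting extension of $\tau$ is aligned or unconstrained, induction applies.

If it is forbidden by $\alpha$, then $\alpha$ fixes $V_{\le t}$, so $\alpha t'$ is also a child of $t$. The values $\alpha u\mapsto e_u$ give an aligned extension for that child. By induction they satisfy $\varphi_{\alpha t'}$. This formula is $\varphi_{t'}$ with its variables renamed by $\alpha$, so $\varphi_{t'}$ holds.

**Necessity.** Fix Skolem functions for the given answer, and choose independent uniform indices $i_u\in[p]$. We construct an assignment from the root downwards. We write $h(v)$ and $h'(v)$ for the two components of the value of $v$, and $\rho(v)$ for the role of $h(v)$. Existential values are supplied by the Skolem functions.

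Suppose that $V_{\le t}$ has been assigned, and let $t'$ be a child of $t$. If some automorphism agrees with $\rho$ on $V_{\le t}$, choose one, say $\alpha$. Then $\alpha v\mapsto h'(v)$ is an assignment of $V_{\le\alpha t}$ in $\mathbf B$. Extend it by values $e$ on $U_{\alpha t'}$ that falsify $\varphi^\sharp_{\alpha t'}$ if this is possible, and by arbitrary values otherwise. For $u\in U_{t'}$, put
$$h(u)=(\alpha u,i_u),\qquad h'(u)=e(\alpha u).$$
If no such automorphism exists, put $h(u)=(u,i_u)$ and choose $h'(u)$ arbitrarily. All these choices are made by fixed rules, using only the values on $V_{\le t}$.

Each $h(y)$ depends only on the indices in $D(y)$. By Lemma 13, we can fix the indices so that $h$ is generic. Every atom $a$ is satisfied, so its tuple is contributed by a source $(\lambda(a),\tau_a)$ that is not forbidden. Lemma 15 gives an automorphism $\beta$ that extends $\beta_0$ and agrees with $\rho$ on $X\cup Y$.

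We show from the root downwards that $\rho=\beta$ on $U$ as well. Suppose that they agree on $V_{\le t}$, and let $t'$ be a child of $t$. Then an automorphism $\alpha$ was chosen at $t'$, and $\alpha\beta^{-1}$ fixes $V_{\le\beta t}$ pointwise. Take any atom $a$ in the scope $t'$. By Lemma 15, $\tau_a$ is aligned on $U_{\le\beta t}$, and
$$\tau_a(\beta u)=h(u)\in C_{(\alpha\beta^{-1})(\beta u)}\qquad(u\in U_{t'}).$$
If $\alpha$ and $\beta$ differed on $U_{t'}$, then $\tau_a$ would be forbidden. So $\rho=\alpha=\beta$ on $U_{t'}$, and in particular $\alpha t'=\beta t'$.

All the sources are therefore aligned. Hence the assignment $b^*(\beta v)=h'(v)$ satisfies every atom of $\varphi^\sharp$. At each node $t$ other than the root, the values of $b^*$ on $U_t$ were chosen to falsify $\varphi_t^\sharp$ if possible. So if $b^*$ satisfies $\varphi_t^\sharp$, it also satisfies $\forall U_t\,\varphi^\sharp_t$. Induction from the leaves shows that $b^*$ satisfies $\varphi^\sharp_{\mathrm{root}}$. Its restriction to $X$ is $b$. ∎

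**Proposition 18.** *A minimal nested query $\varphi$ has WL-dimension at least $\mathsf{ew}(\varphi)$.*

*Proof.* Suppose that $\mathbf B\cong_k\mathbf B'$. Then $\mathbf G(\mathbf B)^{\mathbf z}\cong_k\mathbf G(\mathbf B')^{\mathbf z}$ for every $\mathbf z$. Indeed, Duplicator preserves the first component and the number of the copy, and plays her strategy on the second component. Each pebble accounts for only one element of $\mathbf B$.

By Lemmas 16 and 17, if the answer count of $\varphi$ is invariant under $\cong_k$, so is that of $\varphi^\sharp$. Now apply Proposition 11. ∎

### 4.6 Queries That Are Not Nested

Say that $u$ and $u'$ *cross* if their scopes intersect and neither contains the other. Automorphisms preserve this relation.

If $u$ and $u'$ cross in a normal query, then $S_u\cap S_{u'}$ contains an atom. Moreover, $S_u\setminus S_{u'}$ contains an existential variable. To see this, use the connectivity of $S_u$ to find an incidence edge between $S_u\cap S_{u'}$ and $S_u\setminus S_{u'}$. Its variable cannot lie in $S_{u'}$, since its atom would then lie there too. The same holds with $u$ and $u'$ exchanged.

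**Proposition 19.** *Let $\varphi$ be minimal and not nested. Then its WL-dimension is infinite, and deciding whether a tuple is an answer is NP-complete.*

*Proof.* Membership in NP follows by guessing the Skolem functions. For the lower bounds we encode 3-colourability. Given a graph $H$, add a distinguished isolated vertex $*$ and call the resulting vertex set $W$. Take $T$ with constants $[p]$, where $p=K|W|^2+1$.

The structure $\mathbf G(H)$ has the following elements:

- the pairs $(\xi,w)$, where $\xi$ is a constant and $w\in W$;
- the pairs $(\xi,b)$, where $\xi$ has root symbol $f_y$ and $b\colon D(y)\to W\times[3]$.

The *vertex* of an element is $w$ in the first case and $*$ in the second.

Call $b\colon U_a\to W\times[3]$ *proper* if the following holds for all crossing $u,u'\in U_a$, where $b(u)=(w,j)$ and $b(u')=(w',j')$: if $w=w'$ then $j=j'$, and if $ww'\in E(H)$ then $j\ne j'$.

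For each source $(a,\tau)$ and each proper $b$, include all tuples obtained from $a$ as follows. Replace each $y\in X\cup Y$ by $(\mathrm{sk}(y)[\tau],b|_{D(y)})$. Replace each universal $u$ by an element over $\tau(u)$ whose vertex is the first component of $b(u)$. For fixed $\varphi$, this structure is computable in polynomial time.

**A colouring gives an answer.** Let $\kappa\colon W\to[3]$ be a proper colouring. Given values for $U$, let $\tau$ record their first components. Put $b(u)=(w,\kappa(w))$, where $w$ is the vertex of the value of $u$. The element $(\mathrm{sk}(y)[\tau],b|_{D(y)})$ depends only on the values of $D(y)$, and these elements satisfy all atoms. So $x\mapsto(f_x,\emptyset)$ is a colourful answer.

**A colourful answer gives a colouring.** Fix Skolem functions and a crossing pair $u,u'$. Choose random constants $c_v$ for $v\in U$. For each $(w,w')\in W^2$, consider the assignment that gives $u$ the value $(c_u,w)$, gives $u'$ the value $(c_{u'},w')$, and gives every other $v\in U$ the value $(c_v,*)$. Complete it using the Skolem functions. By Lemma 13 and a union bound, we can fix the constants so that all $|W|^2$ assignments project to generic assignments in $T$.

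Fix one of them. For each atom $a$, choose a source and a proper map $b_a$ that produce its tuple. Let $\beta$ be the automorphism given by Lemma 15. It may depend on $(w,w')$.

We attach a member of $W\times[3]$, called its *reading*, to each member of $S_u$. The reading of an atom $a$ is $b_a(\beta u)$. For a variable $y$ with value $(\xi,b)$, Lemma 15 shows that exactly one argument position of $\xi$ holds $c_u$, namely $\beta u$. The reading of $y$ is the value of $b$ at that position. It can thus be recovered from the value of $y$ alone, without knowing $\beta$.

Incident members of $S_u$ have equal readings, so all readings in $S_u$ are equal. An atom containing $u$ shows that the common reading is $(w,j)$ for some $j$. Now take a variable in $S_u\setminus S_{u'}$. Its value does not depend on $w'$. Hence $j=\kappa(w)$ for a function $\kappa$ of $w$ alone.

Symmetrically, the readings for $u'$ are $(w',\kappa'(w'))$ for some function $\kappa'$. Take an atom $a\in S_u\cap S_{u'}$. The variables $\beta u$ and $\beta u'$ cross, and $b_a$ is proper. The assignments with $w=w'$ give $\kappa=\kappa'$. Those with $ww'\in E(H)$ then show that $\kappa$ is a proper colouring.

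Thus $H$ is 3-colourable if and only if $\mathbf G(H)$ has a colourful answer, and this holds if and only if $x\mapsto(f_x,\emptyset)$ is an answer. This proves NP-hardness.

**Infinite dimension.** Fix $k$. By Dawar's theorem [14], 3-colourability is not definable in infinitary counting logic with any finite number of variables. So there are graphs $H$ and $H'$, exactly one of them 3-colourable, on which Duplicator wins with $(k+1)|U|$ pebbles. They have equally many vertices, so they use the same $T$.

An element of $\mathbf G(H)^{\mathbf z}$ consists of at most $|U|$ vertices of $H$, together with data independent of $H$. Membership in a relation depends only on these data and on the equalities and adjacencies among the vertices. Duplicator can preserve the data and simulate each round by at most $|U|$ rounds on $H$ and $H'$. Composing her successive bijections gives a bijection on tuples of vertices.

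Hence $\mathbf G(H)^{\mathbf z}\cong_k\mathbf G(H')^{\mathbf z}$ for all $\mathbf z$. By Lemma 16, their answer counts differ for some $\mathbf z$. ∎

## 5 Main Result and Consequences

*Proof of Theorem 1.* Let $\varphi^\circ$ be a minimal query equivalent to $\varphi$. By Propositions 8, 18 and 19, the WL-dimension of $\varphi$ is $\mathsf{ew}(\varphi^\circ)$. By Proposition 8, it is at most $\mathsf{ew}(\psi)$ for every normal query $\psi$ equivalent to $\varphi$. So it equals $\mathsf{sew}(\varphi)$. ∎

*Proof of Theorem 2.* Part 1 follows from Lemma 7 and Proposition 8, applied to $\varphi^\circ$. Part 2 follows from Proposition 19, since a query definable in counting logic with finitely many variables has finite WL-dimension.

Redundancy of an atom is decidable by Lemma 14. Hence $\varphi^\circ$ and $\mathsf{sew}(\varphi)$ are computable.

To certify $\mathsf{sew}(\varphi)\le k$, guess a subset of the atoms and a matching of $\varphi$ into the resulting query over the identity. Normalise that query, check that it is nested, and guess tree decompositions of its local graphs. Lemma 6 and Theorem 1 show that such a certificate exists whenever $\mathsf{sew}(\varphi)\le k$. For NP-hardness, take queries without bound variables, with one binary atom per edge of a graph. These are minimal, and their width is the treewidth of the graph, for which the problem is NP-complete [26]. ∎

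*Proof of Corollary 3.* Statement 1 implies statement 2 by Proposition 8, and statement 2 implies statement 3. Statement 3 makes the query invariant under $\cong_{k-1}$, so it implies statement 1 by Theorem 1. ∎

### 5.1 Simple Graphs

To work over simple graphs, identify the atoms $E(v,w)$ and $E(w,v)$, and interpret equivalence and minimality over simple graphs. Close the relations of $T$, $\mathbf G(\mathbf B)$ and $\mathbf G(H)$ under reversal. In a source, and in (M3), allow either order of the two arguments. The chosen order determines the pairing of occurrences in Lemma 15. Matchings remain sound in symmetric structures, and the proofs are otherwise unchanged.

It remains to exclude loops. A loop in $T$ would, by Lemma 12, give a unifier for the two arguments of some $\mathrm{sk}(a)$. Every structure in which $\varphi$ has an answer would then contain a loop. So if $\varphi$ has an answer in a simple graph, then $T$ and all structures over $T$ are loopless. This proves Theorems 1 and 2 for simple graphs.

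As an illustration, the sentence $\forall u_1\dots\forall u_k\exists y\bigwedge_iE(u_i,y)$ holds in $K_{k+1}$. It is minimal, as $K_k$ shows, and its extension width is $k$. It says that the complement graph has no dominating set of size at most $k$. Thus *deciding the existence* of such a set already has WL-dimension exactly $k$, the value found in [17] for counting dominating sets of size $k$.

### 5.2 Linear and Boolean Combinations

The following proof uses products in the same way as [17] and [27].

*Proof of Corollary 4.* Answer counts are multiplicative under direct products. In one direction, combine Skolem functions componentwise. In the other, fix one component of all universal values and project to the other component.

The functions $|\mathrm{Ans}(\varphi_i,\cdot)|$ are therefore distinct characters of the monoid of structures, and they are linearly independent by Dedekind's lemma. Choose $\mathbf C_1,\dots,\mathbf C_m$ such that the matrix $(|\mathrm{Ans}(\varphi_i,\mathbf C_j)|)_{i,j}$ is invertible.

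Write $Q$ for the given linear combination. Each $|\mathrm{Ans}(\varphi_i,\mathbf A)|$ is then a fixed linear combination of the values $Q(\mathbf A\times\mathbf C_j)$. Taking the product with a fixed structure preserves $\cong_k$. So $Q$ is invariant under $\cong_k$ exactly when all its terms are, and Theorem 1 gives the first claim.

Henkin queries are closed under conjunction. By inclusion–exclusion, the answer count of a Boolean combination is a computable linear combination of answer counts of Henkin queries. To collect equal terms, we must decide counting equivalence.

Suppose that $\varphi$ and $\psi$ are counting equivalent, and let $T$ be the model of $\varphi$. The two polynomials given by Lemma 16 for $\mathbf G=T$ coincide. So $\psi$ has a colourful answer in $T$, and $|X_\psi|\ge|X_\varphi|$. By symmetry the sizes are equal, so this answer defines a bijection $\beta_0\colon X_\psi\to X_\varphi$. Lemma 14 and the equality of the counts show that $\varphi$ and $\psi$ are equivalent after renaming by $\beta_0$.

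The converse is immediate. Equivalence up to renaming is decidable by Lemma 14. ∎

### 5.3 WL-Dimension and the Complexity of Counting

We use Grohe's theorem [19] in the following form (see also [21]). Let $\mathcal K$ be a recursively enumerable class of graphs of unbounded treewidth. Then binary constraint satisfaction with constraint graph in $\mathcal K$, parameterised by that graph, is W[1]-hard.

*Proof of Corollary 5.* If the dimension is bounded, compute a minimal equivalent query and apply Proposition 8. If some query in $\Phi$ has infinite dimension, then Proposition 19 and Lemma 16 show that counting its answers is NP-hard under Turing reductions. Tractability would then give $\mathrm P=\mathrm{NP}$, and hence $\mathrm{FPT}=\mathrm W[1]$.

Otherwise we may assume that the queries are minimal and nested, with unbounded extension width. Since the arity is bounded, Lemmas 16 and 17 give a fixed-parameter Turing reduction from counting answers to $\varphi^\sharp$ to counting answers to $\varphi$.

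If all cells are trivial, every binary constraint is simple. In Lemma 10 we then need at most one case for each constraint and each value of its first variable. Starting from domains of size $n$, that lemma produces domains of size $O_\varphi(n)$. Its structures can therefore be built in fixed-parameter time.

Take a local graph of maximum treewidth $k$. If it is the top local graph, distribute the constraints of an instance on this graph among the conjuncts. Each conjunct can define "true", and it can define either the conjunction of its constraints or the negation of that conjunction. Inclusion–exclusion recovers the number of solutions.

Otherwise isolate and dualise as in Proposition 11. We obtain an $\exists$-layer $\theta$ with block $W$, local graph $G$, hostile variables $Z_h$ and friendly variables $Z_f$. Since
$$k\le\mathrm{tw}(G[W])+|Z_h|+|Z_f|,$$
one of $G[W]$, the clique on $Z_h$, and the clique on $Z_f$ has treewidth at least $(k-2)/3$. We encode an instance on that graph, giving singleton domains to the other variables of $G$.

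- For $G[W]$, the children of $\theta$ define the constraints. There is an answer exactly when the instance is satisfiable.
- For $Z_h$, the layer $\theta$ defines the disjunction of the negated constraints. Every assignment is an answer exactly when the instance is unsatisfiable.
- For $Z_f$, isolate the parent $\forall$-layer instead. All of $Z_f$ is free in it, so it can define the conjunction of the constraints. There is an answer exactly when the instance is satisfiable.

The graphs obtained in this way form a recursively enumerable class of unbounded treewidth. Grohe's theorem completes the proof. ∎

For unbounded classes of conjunctive queries, this hardness argument recovers the dividing line found in [11, 13].
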